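# A Volatility Process with $m$ Factors Splits into $m$ Groups of Conditionally Uncorrelated Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionally uncorrelated components (CUCs) need not exist once the volatility matrix of $d$ returns is driven by two or more factors. We show that an exact decomposition survives. If the volatility matrix is a linear combination of its mean and $m$ fixed symmetric matrices, one orthogonal transformation of the standardized returns gives $d$ components which fall into $m$ groups, each group consisting of CUCs. Fewer groups do not suffice in general when $d>(m-1)^2$. Treating all these components as CUCs understates the conditional variance of any portfolio by a factor of at most $m$, and no smaller constant works for all $d$. The underlying result extends the spectral theorem to $m$ arbitrary symmetric matrices. Root-$n$ rates for estimated components are obtained under regularity conditions.

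## 1. Introduction

A common way to model the volatilities of many assets is to transform the returns linearly and fit a univariate model to each transformed series. Its success depends on whether a suitable transformation exists.

Let $\{X_t\}$ be a strictly stationary $d$-dimensional series with
$$
E(X_t\mid\mathcal F_{t-1})=0,\qquad \mathrm{Var}(X_t\mid\mathcal F_{t-1})=\Sigma_t,\qquad \mathrm{Var}(X_t)=I_d, \tag{1.1}
$$
where $\mathcal F_t=\sigma(X_t,X_{t-1},\dots)$. The last condition is a standardization. Fan, Wang and Yao (2005) look for an orthogonal matrix $A$ such that the coordinates of $Z_t=A^\tau X_t$ are *conditionally uncorrelated components* (CUCs), where $\tau$ denotes transposition. Such a matrix exists exactly when the possible values of $\Sigma_t$ commute. This is automatic with two volatility regimes but exceptional with three or more; compare Lanne, Lütkepohl and Maciejowska (2010). When CUCs do not exist, Fan, Wang and Yao use the least conditionally correlated components instead.

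Two questions then arise. Into how few groups can the components be divided, if those within each group are to be exactly conditionally uncorrelated? And how far must a CUC model understate risk when it is wrong?

Several earlier results bear on these questions. Work on approximate joint diagonalization, such as Filonov and Kachkovskiy (2010), He and Kressner (2022) and Bansil and Kachkovskiy (2026), concerns matrices that nearly commute. Chang, Guo and Yao (2018) allow correlation within groups and forbid it between groups. Like CUCs, such a segmentation need not exist.

The closest result for arbitrary matrices that we know is a greedy construction of Knill, Laflamme and Viola (2000), as sharpened by Weaver (2018, proof of Theorem 2.10). It finds $\lceil d/m\rceil$ orthonormal vectors on which $m$ given matrices are all diagonal. Repeating it on orthogonal complements exhausts the space, but for fixed $m\ge2$ the resulting bound on the number of groups is of order $m\log d$. Blagojević and Karasev (2010) obtain a single such set of vectors for nonlinear functions, extending a theorem of Rattray (1954). An and Đoković (2010) give a cohomological condition under which every complex matrix is unitarily similar to one with a prescribed pattern of zeros. That condition fails for the pattern studied here; see Remark 2.

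We answer both questions for processes with $m$ volatility factors, in the sense of (2.1) below.

1. There is always a decomposition into $m$ groups of CUCs, whatever the number of assets. The number $m$ is optimal when $d>(m-1)^2$.
2. The corresponding CUC model understates no conditional portfolio variance by more than a factor $m$. For some processes, no orthogonal transformation achieves a factor appreciably below $md/(d+m-1)$, which tends to $m$ as $d\to\infty$.
3. The estimation criterion of Fan, Wang and Yao, restricted to pairs within groups, has population minimum zero. Under the conditions of Section 2.4 its sample minimizer attains this minimum at the root-$n$ rate.

Behind these statements is a fact of linear algebra which appears to be new: *any $m$ real symmetric matrices have a common orthonormal basis in which their $(i,j)$ entries vanish whenever $i\ne j$ and $i\equiv j \pmod m$.* For $m=1$ this is the spectral theorem.

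The proof exhibits one instance with an essentially unique, nondegenerate solution and then applies a parity argument. This scheme is standard, and Blagojević and Karasev use it to prove Rattray's theorem, where the spectral theorem supplies the instance. Our contribution is an instance for every $m$. It comes from degenerating the equations until their solutions can be counted combinatorially, in the spirit of Huber and Sturmfels (1995). The same instance yields the lower bounds.

Section 2 states the results, and Section 3 illustrates them with analytic examples. The proofs are in the appendices.

## 2. Methodology

### 2.1 Basic setting

Throughout, $d\ge2$ and $m\ge1$. We say that a process satisfying (1.1) has *$m$ volatility factors* if, almost surely,
$$
\Sigma_t=h_{t0}I_d+\sum_{l=1}^m h_{tl}H_l , \tag{2.1}
$$
where the $H_l$ are constant symmetric matrices and the $h_{tl}$ are $\mathcal F_{t-1}$-measurable scalars. Nothing is assumed about the ranks of the $H_l$ or the dynamics of the $h_{tl}$.

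Condition (2.1) covers the factor ARCH model of Engle, Ng and Rothschild (1990). It also covers switching among $m+1$ arbitrary covariance matrices, with observed or hidden regimes, since $\Sigma_t$ and its mean $I_d$ then lie in the span of those matrices.

For an orthogonal matrix $A=(a_1,\dots,a_d)$, put $Z_{ti}=a_i^\tau X_t$ and $\sigma_{ti}^2=a_i^\tau\Sigma_ta_i$. A set $G$ of indices is a *group of CUCs* if
$$
E(Z_{ti}Z_{tj}\mid\mathcal F_{t-1})=0\qquad\text{for all distinct } i,j\in G .
$$
Components in different groups are unconditionally uncorrelated, but may be conditionally correlated.

Write each $i\in\{1,\dots,d\}$ as
$$
i=g(i)+m\,r(i),\qquad 1\le g(i)\le m,\quad r(i)\in\{0,1,\dots\}.
$$
Let $G_g=\{i:g(i)=g\}$, and write $i\sim j$ if $i\neq j$ and $g(i)=g(j)$. The sizes of $G_1,\dots,G_m$ differ by at most one.

### 2.2 Existence of grouped CUCs

We wish to solve
$$
a_i^\tau H_la_j=0\qquad (i\sim j,\ 1\le l\le m). \tag{2.2}
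$$
There is room for further constraints. Given vectors $u_1,\dots,u_{m-1}$, which may be zero, we also require
$$
u_s^\tau a_i=0\qquad (1\le s<g(i)). \tag{2.3}
$$
Charging each equation in (2.2) to its larger index, we find that index $i$ carries $m\,r(i)+g(i)-1=i-1$ equations. The total is $N=d(d-1)/2$, the dimension of the orthogonal group $O(d)$.

We call a solution *regular* if the Jacobian of these $N$ equations on $O(d)$ is nonsingular there. Two solutions are *equivalent* if they differ only by signs of columns and permutations within the sets $G_g$.

**Theorem 1.** *Let $H_1,\dots,H_m$ be real symmetric $d\times d$ matrices, and let $u_1,\dots,u_{m-1}\in\mathbb R^d$.*

*(i) Some orthogonal $A$ satisfies (2.2) and (2.3). Under (2.1), each of $G_1,\dots,G_m$ is then a group of CUCs.*

*(ii) For Lebesgue almost every $(H_1,\dots,H_m,u_1,\dots,u_{m-1})$, all solutions are regular, and the number of inequivalent solutions is finite and odd.*

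*(iii) A solution still exists if $a^\tau H_lb$ is replaced by any continuous real function of two unit vectors with $f_l(a,b)=f_l(b,a)=-f_l(-a,b)$.*

*(iv) If the $H_l$ are complex Hermitian and $u_s\in\mathbb C^d$, some unitary $A$ satisfies (2.2) and (2.3), with conjugate transposes in place of transposes.*

**Remark 1.** The theorem also gives information when (2.1) holds only approximately. Suppose that $E\|\Sigma_t\|^2<\infty$, where $\|\cdot\|$ is the Frobenius norm. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\Sigma_t$, and take its first $m$ eigenmatrices as the $H_l$. Only the remaining principal components of $\Sigma_t-I_d$ contribute within groups, so
$$
\sum_{i\sim j}E\big\{\mathrm{Cov}(Z_{ti},Z_{tj}\mid\mathcal F_{t-1})^2\big\}\le\sum_{l>m}\lambda_l .
$$

**Remark 2.** Apply (iv) with $m=2$ to the real and imaginary Hermitian parts of a complex square matrix. It follows that every such matrix is unitarily similar to a $2\times2$ block matrix whose two diagonal blocks are normal, of orders $k_1=\lceil d/2\rceil$ and $k_2=\lfloor d/2\rfloor$.

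The sufficient condition of An and Đoković (2010, Theorem 3.8) would require $\prod_{i\sim j}(x_i-x_j)$ to be nonzero modulo the elementary symmetric polynomials. This product is symmetric within each group, so it represents a cohomology class of a Grassmannian of complex dimension $k_1k_2$. Its degree $k_1(k_1-1)+k_2(k_2-1)$ exceeds $k_1k_2$ when $d\ge5$. Their condition therefore fails for all $d\ge5$, although the pattern is always attainable.

### 2.3 Portfolio risk and the number of groups

Every portfolio can be written as $b^\tau Z_t$. A CUC model with correct univariate volatilities assigns it the conditional variance $\sum_ib_i^2\sigma_{ti}^2$. Let $\kappa(A)$ be the smallest constant such that, almost surely,
$$
\mathrm{Var}(b^\tau Z_t\mid\mathcal F_{t-1})\le\kappa(A)\sum_{i=1}^d b_i^2\sigma_{ti}^2\qquad\text{for all } b\in\mathbb R^d. \tag{2.4}
$$
Thus $\kappa(A)$ is the worst understatement of variance, over all portfolios and market states. It equals 1 for genuine CUCs and is at most $d$. For principal components it can be arbitrarily close to $d$, even with one volatility factor; see Example 2.

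**Theorem 2.** *(i) If the components of $A^\tau X_t$ can be partitioned into $c$ groups of CUCs, then $\kappa(A)\le c$. Hence, under (2.1), some orthogonal $A$ has $\kappa(A)\le m$.*

*(ii) For any $0<\kappa<md/(d+m-1)$, there is a conditionally Gaussian process with $m+1$ regimes, satisfying (1.1) and (2.1), for which $\kappa(A)>\kappa$ for every orthogonal $A$.*

*(iii) Let $m\ge2$ and $d>(m-1)^2$. Then some process satisfying (1.1) and (2.1) has no orthogonal decomposition into fewer than $m$ groups of CUCs. Moreover, for Lebesgue almost every $(H_1,\dots,H_m)$, no orthonormal basis can be partitioned into fewer than $m$ sets on each of which all the $H_l$ are diagonal.*

Consequently the supremum of $\inf_A\kappa(A)$, over all dimensions and all processes with $m$ volatility factors, is exactly $m$.

For fixed $d$, the worst-case risk factor and the worst-case number of groups both lie between $md/(d+m-1)$ and $\min(m,d)$. These bounds differ by a factor of less than two. We do not determine the exact number of groups when $d\le(m-1)^2$.

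**Remark 3.** Dropping orthogonality gains at most a factor of two in the worst case. Part (ii) holds for all nonsingular $A$ if $\kappa<(m+1)d/(2d+m-1)$; see Appendix B.

### 2.4 Estimation of grouped CUCs

#### 2.4.1 Estimation procedure

Following Fan, Wang and Yao (2005), fix a collection $\mathcal B$ of subsets of $\mathbb R^d$ and an integer $k_0\ge1$. Put
$$
C_{n,k}(B)=\frac1{n-k}\sum_{t=k+1}^nX_tX_t^\tau I(X_{t-k}\in B),\qquad C_k(B)=E\,C_{n,k}(B).
$$
We keep only the terms of their criterion that belong to pairs within a group:
$$
\Psi_n(A)=\sum_{i<j,\ i\sim j}\ \sup_{B\in\mathcal B,\ 1\le k\le k_0}|a_i^\tau C_{n,k}(B)a_j| .
$$
Define $\Psi$ in the same way from $C_k(B)$. For prescribed $u_1,\dots,u_{m-1}$, let $\widehat A=(\widehat a_1,\dots,\widehat a_d)$ minimize $\Psi_n$ over the orthogonal matrices satisfying (2.3). Like the original problem this one is nonconvex, and we make no claim about its computational cost.

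#### 2.4.2 Asymptotic properties

We use the following conditions.

> (C1) The process satisfies (1.1) and (2.1).
>
> (C2) $\delta_n\equiv\sup_{B\in\mathcal B,\,k\le k_0}\|C_{n,k}(B)-C_k(B)\|=O_P(n^{-1/2})$.
>
> (C3) Each $H_l$ lies in the span of $I_d$ and the matrices $C_k(B)$, for $B\in\mathcal B$ and $k\le k_0$.
>
> (C4) All solutions of (2.2) and (2.3) are regular.

Fan, Wang and Yao (2005, Appendix A) derive (C2) from Arcones and Yu (1994) when $\mathcal B$ is a VC class, $E\|X_t\|^{2p}<\infty$ for some $p>2$, and the $\beta$-mixing coefficients are $O(n^{-b})$ with $b>p/(p-2)$. Condition (C3) says that the chosen sets detect all the factors. Condition (C4) holds for almost all parameter values, by Theorem 1(ii).

**Theorem 3.** *Let $d$ and $m$ be fixed. Under (C1) and (C2), $\Psi(\widehat A)=O_P(n^{-1/2})$. If (C3) also holds, then*
$$
\max_{l}\max_{i\sim j}|\widehat a_i^\tau H_l\widehat a_j|=O_P(n^{-1/2}).
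$$
*Under (C1)–(C4), the set $\mathcal S$ of solutions of (2.2) and (2.3) is finite and nonempty, and $\min_{A\in\mathcal S}\|\widehat A-A\|=O_P(n^{-1/2})$.*

## 3. Examples

**Example 1 (a threshold model).** Put $p_l=\binom ml2^{-m}$. Let $\Omega_1,\dots,\Omega_m$ be positive definite, and so small that
$$
\Omega_0=p_0^{-1}\Big(I_d-\sum_{l=1}^mp_l\Omega_l\Big)
$$
is positive definite. Let $L_l$ be the lower triangular Cholesky factor of $\Omega_l$. With independent $N(0,I_d)$ vectors $\eta_t$, define
$$
X_t=L_{R_t}\eta_t,\qquad R_t=\#\{1\le k\le m:\eta_{t-k,1}<0\}.
$$
Since $X_{t1}$ and $\eta_{t1}$ have the same sign, $R_t$ counts the recent losses on the first asset and is $\mathcal F_{t-1}$-measurable. The process is strictly stationary, $\Sigma_t=\Omega_{R_t}$, and $P(R_t=l)=p_l$. Hence (1.1) and (2.1) hold, with $H_l=\Omega_l$.

For instance, let $m=2$, let $\Omega_1$ be diagonal with distinct entries, and let $\Omega_2$ be tridiagonal with no zeros next to the diagonal. These matrices have no nontrivial common invariant subspace, so neither CUCs nor a segmentation into conditionally uncorrelated blocks exists. Yet the odd coordinates form a group of CUCs, and so do the even ones. By Theorem 1, every model with three regimes has this property after a rotation.

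**Example 2 (principal components).** In Example 1 take $m=1$ and $\Omega_1=\theta(\delta I_d+\mathbf 1\mathbf 1^\tau)$, with $\theta>0$ small. Suppose that the observed returns are $\Lambda^{1/2}X_t$, where $\Lambda$ is diagonal with distinct positive entries. The standardized principal components, on which the orthogonal GARCH model of Alexander (2001) is based, are then the coordinates of $X_t$. Taking $b=\mathbf 1$ in (2.4) gives $\kappa(I_d)\ge(d+\delta)/(1+\delta)$, which tends to $d$ as $\delta\to0$.

**Example 3 (the risk bound is one-sided).** Take $d=m=2$ and $\Omega_l=\theta(\delta I_2+v_lv_l^\tau)$, where $v_1,v_2$ are unit vectors at angle $\pi/4$. For any pair of orthogonal axes, one of the $v_l$ makes an angle of at least $\pi/8$ with both. In that regime the absolute conditional correlation of the two components tends to 1 as $\delta\to0$, uniformly in the axes. Thus the variance of some hedged portfolio is overstated by an arbitrarily large factor, whichever orthogonal $A$ is used.

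**Example 4 (heavy tails).** Drop (1.1), and suppose that the conditional law of $X_t$ is always a mixture of $m$ fixed laws $P_1,\dots,P_m$, each with a density symmetric about the origin. The functions
$$
f_l(a,b)=\int\mathrm{sgn}(a^\tau x)\,\mathrm{sgn}(b^\tau x)\,dP_l(x)
$$
are continuous by dominated convergence, so Theorem 1(iii) applies. It yields an orthogonal $A$ for which the signs of any two components in the same group are conditionally independent given $\mathcal F_{t-1}$. No moments are required.

## Appendix A — Proof of Theorem 1

Choose vectors $z_1,\dots,z_{m-1}$ and $w_{ls}$ ($0\le l\le m$, $0\le s\le d-1$) in *general position*, meaning that any $d$ members of the whole list are linearly independent. For $\varepsilon>0$ and $a\ne0$, define
$$
Q_l(\varepsilon)=\sum_{s=0}^{d-1}\varepsilon^sw_{ls}w_{ls}^\tau,\qquad \nu_l(a)=\min\{s:w_{ls}^\tau a\ne0\}.
$$
Each $Q_l(\varepsilon)$ is positive definite.

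**Lemma 1.** *Fix $l$ and a finite set $J$. Let $\varepsilon_n\downarrow0$, and let unit vectors $a_i^{(n)}$ converge to $a_i$ for $i\in J$. Suppose that, for all $n$ and all real $x_i$,*
$$
\sum_{i,j\in J}x_ix_j\,a_i^{(n)\tau}Q_l(\varepsilon_n)a_j^{(n)}\le\kappa\sum_{i\in J}x_i^2\,a_i^{(n)\tau}Q_l(\varepsilon_n)a_i^{(n)}. \tag{A.1}
$$
*Then $\#\{i\in J:\nu_l(a_i)<r\}\le\kappa r$ for every integer $r\ge0$.*

**Proof.** Let $b_i^{(n)}$ have coordinates $\varepsilon_n^{s/2}w_{ls}^\tau a_i^{(n)}$, $0\le s<d$. Along a subsequence, $b_i^{(n)}/\|b_i^{(n)}\|$ converges to a unit vector $e_i$ for each $i$. By (A.1), the Gram matrix of the $e_i$ has largest eigenvalue at most $\kappa$. Hence so does $\sum_ie_ie_i^\tau$.

Suppose that $\nu_l(a_i)<r$. Then $\|b_i^{(n)}\|\ge c\,\varepsilon_n^{(r-1)/2}$ for some $c>0$ and all large $n$, while the coordinates with $s\ge r$ are $O(\varepsilon_n^{r/2})$. So $e_i$ is supported on the coordinates $s<r$. The trace of $\sum_ie_ie_i^\tau$ over those coordinates is at most $\kappa r$, and each such $i$ contributes 1 to it. ∎

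Consider the following $d(d-1)$ equations in nonzero vectors $a_1,\dots,a_d$:
$$
\begin{aligned}
a_j^\tau Q_0(\varepsilon)a_i&=0 &&(j<i),\\
a_j^\tau Q_l(\varepsilon)a_i&=0 &&(j<i,\ j\sim i,\ 1\le l\le m),\\
z_s^\tau a_i&=0 &&(1\le s<g(i)).
\end{aligned}\tag{A.2}
$$
Their solution set is preserved by rescaling the vectors and by permuting them within the sets $G_g$.

Let $v_i$ be a unit vector orthogonal to
$$
z_s\ \ (s<g(i)),\qquad w_{ls}\ \ (1\le l\le m,\ s<r(i)),\qquad w_{0s}\ \ (s<d-i). \tag{A.3}
$$
There are $g(i)-1+m\,r(i)+d-i=d-1$ vectors in (A.3). By general position, $v_i$ is unique up to sign and is orthogonal to no other vector in the list. In particular,
$$
\nu_0(v_i)=d-i,\qquad \nu_l(v_i)=r(i)\quad(1\le l\le m). \tag{A.4}
$$
Let $\mathcal E=\{(a_1,\dots,a_d):v_i^\tau a_i=1\text{ for all }i\}$. This is an affine space of dimension $d(d-1)$, and it contains $v=(v_1,\dots,v_d)$.

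**Lemma 2.** *For all sufficiently small $\varepsilon>0$, system (A.2) has exactly one solution up to rescaling and permutation within groups. It has a representative in $\mathcal E$ at which the Jacobian of (A.2) on $\mathcal E$ is nonsingular.*

**Proof.** *Step 1: limits of solutions.* Let $\varepsilon_n\downarrow0$, and suppose that solutions $(a_i^{(n)})$ consisting of unit vectors converge to $(a_i)$. We show that $a_i=\pm v_i$ after a permutation within groups.

Condition (A.1) holds with $\kappa=1$ for $l=0$ and $J=\{1,\dots,d\}$, and also for $l\ge1$ and $J=G_g$. Rank the members of each such $J$ from $0$ to $|J|-1$ in nondecreasing order of $\nu_l(a_i)$, and call the ranks $\pi_l(i)$. Then $\pi_l(i)\le\nu_l(a_i)$. Otherwise, with $r=\pi_l(i)$, at least $r+1$ members would have $\nu_l<r$, contrary to Lemma 1.

A nonzero vector is orthogonal to at most $d-1$ vectors in the list. Therefore
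$$
g(i)-1+\sum_{l=0}^m\pi_l(i)\ \le\ g(i)-1+\sum_{l=0}^m\nu_l(a_i)\ \le\ d-1. \tag{A.5}
$$
For $l\ge1$, the map $\rho_l(i)=g(i)+m\pi_l(i)$ permutes each $G_g$, and hence permutes $\{1,\dots,d\}$. The left side of (A.5) equals $m^{-1}\sum_{l=1}^m\rho_l(i)-1+\pi_0(i)$, whose sum over $i$ is $d(d-1)$. So equality holds in (A.5) for every $i$, that is,
$$
\frac1m\sum_{l=1}^m\rho_l(i)=d-\pi_0(i).
$$
The right side also runs through $1,\dots,d$. By convexity,
$$
\sum_{i=1}^di^2=\sum_{i=1}^d\Big\{\frac1m\sum_{l=1}^m\rho_l(i)\Big\}^2\le\frac1m\sum_{l=1}^m\sum_{i=1}^d\rho_l(i)^2=\sum_{i=1}^di^2 .
$$
Strict convexity forces $\rho_1=\cdots=\rho_m$. After relabelling within groups, we thus have $\pi_l(i)=r(i)$ for $l\ge1$ and $\pi_0(i)=d-i$. Then $a_i$ is orthogonal to the vectors (A.3), and $a_i=\pm v_i$.

*Step 2: the system near $v$.* Assign each equation involving $Q_l$ to whichever of its two indices has the larger value of $\nu_l(v_\cdot)$. Fix $l$ and $i$, and put $p=\nu_l(v_i)$. By (A.4), the equations assigned to $(l,i)$ are
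$$
y_q\equiv a_{j_q}^\tau Q_l(\varepsilon)a_i=0\qquad(0\le q<p),
$$
where the indices $j_q$ satisfy $\nu_l(v_{j_q})=q$. For $p\ge1$, put $c_s=(a_{j_q}^\tau w_{ls})_{0\le q<p}$ and $U=(c_0,\dots,c_{p-1})$. Then
$$
y=\sum_{s=0}^{d-1}\varepsilon^sc_s\,w_{ls}^\tau a_i .
$$
At $v$ the matrix $U$ is triangular with nonzero diagonal. It is therefore invertible on a neighbourhood of $v$ that does not depend on $\varepsilon$. There we replace $y$ by $\widetilde y=\mathrm{diag}(1,\varepsilon^{-1},\dots,\varepsilon^{-(p-1)})U^{-1}y$, whose coordinates are
$$
\widetilde y_q=w_{lq}^\tau a_i+\sum_{s=p}^{d-1}\varepsilon^{s-q}(U^{-1}c_s)_q\,w_{ls}^\tau a_i. \tag{A.6}
$$
Do this for all $(l,i)$, and keep the equations $z_s^\tau a_i=0$.

All exponents in (A.6) are positive, so the new system is smooth in $(a,\varepsilon)$ near $(v,0)$. At $\varepsilon=0$ it says that each $a_i$ is orthogonal to the vectors (A.3). These form a basis of $v_i^\perp$, so $v$ is a solution with nonsingular Jacobian on $\mathcal E$.

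By the implicit function theorem, there is a fixed neighbourhood $\mathcal N$ of $v$ in $\mathcal E$ in which, for all small $\varepsilon$, the new system has exactly one solution, and its Jacobian there is nonsingular. For $\varepsilon>0$, the new system is (A.2) multiplied by a smooth invertible matrix. The same conclusions therefore hold for (A.2).

*Step 3: uniqueness.* For small $\varepsilon$, every solution of (A.2) can be brought into $\mathcal N$ by rescaling and permuting within groups. Otherwise we could choose exceptions consisting of unit vectors along a sequence $\varepsilon_n\downarrow0$. A convergent subsequence would contradict Step 1. ∎

We also use the homotopy invariance of intersection numbers modulo 2 (Guillemin and Pollack 1974, Chapter 2), in the following form.

> Consider a smooth real vector bundle over a compact manifold without boundary, of rank equal to the dimension of the manifold. Every smooth section whose zeros are all regular has finitely many zeros, and the parity of their number does not depend on the section.

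**Proof of Theorem 1.** Let $F:O(d)\to\mathbb R^N$ list the left sides of (2.2) and (2.3), or their replacements in (iii). Let $W$ be the finite group generated by sign changes of columns and permutations within groups. It acts freely on $O(d)$. By symmetry and oddness, $F$ is equivariant for an action of $W$ on $\mathbb R^N$ by signed permutations, and this action does not depend on the $H_l$, $f_l$ or $u_s$. Thus every such $F$ is a section of the same rank $N$ bundle $(O(d)\times\mathbb R^N)/W$ over the compact $N$-manifold $O(d)/W$.

Fix $\varepsilon$ as in Lemma 2 and put $T=Q_0(\varepsilon)^{1/2}$. Let $F^\circ$ be the section given by
$$
H_l=T^{-1}Q_l(\varepsilon)T^{-1},\qquad u_s=T^{-1}z_s .
$$
The substitution $a_i\mapsto Ta_i/\|Ta_i\|$ is a local diffeomorphism from $\mathcal E$ to the product of $d$ unit spheres. Up to positive smooth factors, it turns the first line of (A.2) into the equations defining $O(d)$, and the other lines into $F^\circ=0$. By Lemma 2, $F^\circ$ has exactly one zero on $O(d)/W$.

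This zero is regular. A tangent vector to $O(d)$ annihilated by the differential of $F^\circ$ is annihilated by the differential of the whole system, and so vanishes. It follows that every smooth section with only regular zeros has an odd number of them.

Suppose that a continuous equivariant $F$ had no zero. Approximating it uniformly by a smooth map and averaging over $W$ would give a smooth section with no zero, which is impossible. This proves (iii) and the first assertion of (i). The second assertion follows because (2.1) and (2.2) give $a_i^\tau\Sigma_ta_j=0$ for $i\sim j$.

For (ii), fix $A$. The coordinates of $F(A)$ are distinct entries above the diagonal of the matrices $A^\tau H_lA$, and distinct entries of the vectors $A^\tau u_s$. Hence $F(A)$ is a surjective linear function of the parameters $(H_l,u_s)$. By the parametric transversality theorem (Guillemin and Pollack 1974, Chapter 2), zero is a regular value of $F$ for almost all parameters. The number of zeros on $O(d)/W$ is then odd.

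For (iv), use conjugate transposes throughout, and replace signs by scalars of modulus one. Lemma 1, with complex $x_i$, and Steps 1 and 3 of Lemma 2 are unchanged. In Step 2, the system (A.6) is smooth in real coordinates and complex linear at $\varepsilon=0$, so its real Jacobian is again nonsingular.

Now $\mathcal E$ is a chart of $(\mathbb{CP}^{d-1})^d$. After the substitution by $T$, the first line of (A.2) defines the manifold of ordered $d$-tuples of orthogonal lines, which is a finite cover of $U(d)/W$. The compact group $W$ acts freely on $U(d)$ and real-linearly on $\mathbb C^N$. So $F$ is a section of a real bundle of rank $2N$ over the compact $2N$-manifold $U(d)/W$. The section $F^\circ$ again has one zero, which is regular, and the parity argument applies. ∎

## Appendix B — Proof of Theorem 2

(i) Write $b^\tau Z_t=Y_1+\dots+Y_c$, where $Y_g$ collects the terms in the $g$-th group. By the Cauchy–Schwarz inequality,
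$$
\mathrm{Var}(b^\tau Z_t\mid\mathcal F_{t-1})\le c\sum_{g=1}^cE(Y_g^2\mid\mathcal F_{t-1})=c\sum_{i=1}^db_i^2\sigma_{ti}^2 .
$$
The second assertion follows from Theorem 1(i).

(ii) Let $T=Q_0(\varepsilon)^{1/2}$. Use Example 1 with $\Omega_l=\theta\,T^{-1}Q_l(\varepsilon)T^{-1}$ for $1\le l\le m$, where $\theta=\theta(\varepsilon)>0$ is small enough. We claim that this process has the required property for all small $\varepsilon$.

If not, there are $\varepsilon_n\downarrow0$ and orthogonal matrices $A_n$ with $\kappa(A_n)\le\kappa$ for the corresponding processes. Let $a_i^{(n)}$ be the normalized columns of $Q_0(\varepsilon_n)^{-1/2}A_n$, and pass to a subsequence along which $a_i^{(n)}\to a_i$.

Every regime has positive probability, and (A.1) is unaffected by rescaling the vectors. Hence (A.1) holds for $J=\{1,\dots,d\}$, with constant $\kappa$ when $l\ge1$ and with constant 1 when $l=0$. For $l\ge1$, Lemma 1 gives
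$$
\sum_{i=1}^d\nu_l(a_i)=\sum_{r\ge1}\#\{i:\nu_l(a_i)\ge r\}\ge\sum_{r\ge1}(d-\kappa r)_+\ge\frac d2\Big(\frac d\kappa-1\Big). \tag{B.1}
$$
The last step holds because the trapezoidal rule overestimates the integral of the convex function $(d-\kappa x)_+$ over $[0,\infty)$, which equals $d^2/(2\kappa)$. For $l=0$, the same bound holds with 1 in place of $\kappa$.

General position gives $\sum_{l=0}^m\nu_l(a_i)\le d-1$ for each $i$. Summing over $i$, we obtain
$$
\frac{d(d-1)}2+\frac{md}2\Big(\frac d\kappa-1\Big)\le d(d-1).
$$
This says that $\kappa\ge md/(d+m-1)$, a contradiction.

For Remark 3, let the $A_n$ be merely nonsingular. Taking expectations in (2.4) shows that (A.1) holds for $l=0$ with constant $\kappa$. Then (B.1) holds for all $m+1$ values of $l$, and the same count gives $\kappa\ge(m+1)d/(2d+m-1)$.

(iii) The condition $d>(m-1)^2$ is equivalent to $m-1<md/(d+m-1)$. The first assertion therefore follows from (i) and (ii) with $\kappa=m-1$.

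For the second, fix a partition of $\{1,\dots,d\}$ into at most $m-1$ sets, and let $P$ be the number of unordered pairs lying in a common set. By convexity,
$$
mP\ge\frac{md}2\Big(\frac d{m-1}-1\Big)>\frac{d(d-1)}2 .
$$
The $m$-tuples of symmetric matrices that vanish at these pairs form a linear space $\mathcal V$ of codimension $mP$. The tuples that can be rotated into $\mathcal V$ form a smooth image of $O(d)\times\mathcal V$. This manifold has smaller dimension than the space of all tuples, so its image has measure zero. There are only finitely many partitions. ∎

## Appendix C — Proof of Theorem 3

By Theorem 1(i), there is a solution $A_0$ of (2.2) and (2.3). Since $C_k(B)=E\{\Sigma_tI(X_{t-k}\in B)\}$, we have $\Psi(A_0)=0$. Also $|\Psi_n(A)-\Psi(A)|\le N\delta_n$ for all orthogonal $A$. Therefore
$$
\Psi(\widehat A)\le\Psi_n(\widehat A)+N\delta_n\le\Psi_n(A_0)+N\delta_n\le2N\delta_n ,
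$$
which proves the first assertion.

Under (C3), write each $H_l$ as a fixed finite linear combination of $I_d$ and matrices $C_k(B)$. Since $\widehat a_i^\tau\widehat a_j=0$, this gives $|\widehat a_i^\tau H_l\widehat a_j|\le K\Psi(\widehat A)$ for $i\sim j$ and some constant $K$. The second assertion follows. As $\widehat A$ satisfies (2.3), we also have $\|F(\widehat A)\|=O_P(n^{-1/2})$, with $F$ as in Appendix A.

Under (C4), the zeros of $F$ are isolated, so $\mathcal S$ is finite by compactness. The inverse function theorem gives a constant $K'$ such that
$$
\min_{A'\in\mathcal S}\|A-A'\|\le K'\|F(A)\|
$$
on an open neighbourhood of $\mathcal S$. Outside that neighbourhood $\|F\|$ is bounded away from zero, so the inequality holds on all of $O(d)$ after $K'$ is enlarged. Taking $A=\widehat A$ completes the proof. ∎
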